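\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Velocity Thresholds for the Mean Field Limit of $N$-Player Games with Singular Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the closed-loop Nash equilibria (NEs) of an $N$-player game with singular controls of velocity at most $\theta$ approach the mean field game (MFG), as $N$ and $\theta$ grow together. Each player steers a one-dimensional Brownian motion at proportional cost over a finite horizon. The running cost is strongly convex, with a monotone pairwise interaction of inner product form. We prove three statements. (i) If $\theta\le N^{a}$ with $a<1/12$, every exact NE is within $O(N^{-1/2})$ of the MFG. (ii) If $\theta\ge N^7$, a quadratic example has exact, path-dependent NEs that stay away from the MFG. (iii) For approximate NEs, convergence holds up to a multiple of $\sqrt{\log N}$, and in the same example it fails beyond a larger multiple. In this class of games, the critical velocity is thus of order $\sqrt{\log N}$ for approximate equilibria, but lies between two powers of $N$ for exact ones.
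\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL} and \cite{HMC}, are tied to $N$-player games in two directions. In one, a solution of the MFG is turned into an approximate Nash equilibrium (NE) for $N$ players. In the other, known as the convergence problem, one shows that all equilibria of the $N$-player game are close to the MFG. The second direction is what makes the MFG a prediction. It is delicate for closed-loop strategies, because players who watch each other can also reward and punish each other.

For singular controls, Cao, Guo and Lee \cite{CGL} study the first direction. They bound the velocity of the controls by $\theta$, and obtain from the resulting MFG an approximate NE whose error is small when $N$ and $\theta$ are both large. They propose on this basis to replace singular games by their bounded velocity counterparts. This raises the converse question. If $N$ and $\theta$ are both large, must the equilibria resemble the MFG?

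We show that the answer depends on the size of $\theta$ relative to $N$, and that it is very different for exact and for approximate equilibria.

\paragraph{The convergence problem and singular controls}
There are two main approaches to closed-loop convergence. The first uses the master equation \cite{CDLL} or a priori estimates on the Nash system \cite{CJR}, and needs a smooth Hamiltonian. A proportional cost makes the Hamiltonian piecewise linear and the optimal feedback discontinuous. The second is the compactness method of Lacker \cite{L}, extended in \cite{LLF,Dj}. It allows such Hamiltonians and applies to approximate NEs, but it takes a fixed compact action set and gives no rate. It rests on Girsanov's theorem: noise hides the deviation of a single player. The likelihood ratio of a deviation can have a second moment exponential in $\theta^2$, so this protection is lost quickly as $\theta$ grows. The convergence problem for singular controls is posed in \cite{CG}, and explicit equilibria of the fuel follower game are compared with the MFG in \cite{GX}.

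\paragraph{Our work}
We consider one-dimensional games without interaction in the drift, whose running cost is strongly convex and monotone; see (A1)--(A3). The Main Theorem gives the following picture, where ``can fail'' refers to the running cost $\frac12x^2+\int y\,\mu(dy)$.
\begin{center}
\begin{tabular}{l|l|l}
velocity & exact NEs & $\epsilon_N$-NEs, $\epsilon_N\to0$\\ \hline
$\theta\le c\sqrt{\log N}$ & converge & converge\\
$C\sqrt{\log N}\le\theta\le N^a$, $a<1/12$ & converge & can fail\\
$\theta\ge N^7$ & can fail & can fail
\end{tabular}
\end{center}

In the middle regime, convergence fails even for $e^{-c\theta^2}$-NEs. A proof must therefore use something that such profiles lack. We use that an exact NE stays optimal after almost every history, so that its threats are credible, and we argue backward from the horizon. If the population will be predictable after every future history, then only small punishments are available. In that case each player disagrees with the MFG feedback for a very short time only, and switching to that feedback is hidden by the noise. Monotonicity then restores predictability, slightly earlier and with no loss in the constant.

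In the last regime this induction breaks down, although the horizon is finite, the noise is nondegenerate and the MFG has a unique solution. Near the free boundary a player is almost indifferent about pushing, while her push benefits the others. We build an exact NE in which the players exchange such pushes, with stakes that shrink to zero as a deadline approaches. Every player gains an amount that does not vanish with $N$.

To our knowledge, neither the polynomial range of convergence nor its breakdown was known. We do not determine the critical power of $N$.

\paragraph{Other related work}
The limit $\theta\to\infty$ is studied for MFGs in \cite{FH}, and for open-loop games with fixed $N$ in \cite{DF}. Existence of bang-bang equilibria is treated in \cite{HM}, and sets of equilibrium values in \cite{FRZ}. Punishments are known to prevent convergence in ergodic games \cite{CR}; see also \cite{TZ}. That noise makes individual players negligible is a theme of \cite{FLP}.

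Several of our tools are borrowed. The weighting of the empirical measure by likelihood ratios in Proposition~\ref{deviation} comes from \cite{L}, and we combine it with the uniqueness argument of \cite{LL}. Providing incentives by moving continuation values tangentially to a convex set is the idea of \cite{FLM} and, in continuous time, of \cite{S}. For repeated games, the role of credible threats near the horizon is analyzed in \cite{BeK}, and cooperation with vanishing stakes in \cite{BD}.

\section{Problem formulations and main results}

Let $\mathcal P_2$ be the set of probability measures on $\R$ with finite second moment, and $D^1$ the Wasserstein distance of order one. We write $\mu(\psi)=\int\psi\,d\mu$. Fix $T,\gamma_1,\gamma_2>0$ and $f_0:\R^2\to\R$, and set
\[
f(x,\mu)=\int f_0(x,y)\,\mu(dy),\qquad \ell(b)=\gamma_1b^++\gamma_2b^-.
\]
Throughout, $N\ge2$ and $\theta\ge1$.

\subsection{The $N$-player game and the MFGs}

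\paragraph{$N$-player game with bounded velocity}
Let $X=(X^1,\dots,X^N)$ be the coordinate process on $C([0,T],\R^N)$. Let $(\cF_t)$ be its filtration, completed under the Wiener measure started at $(x^1,\dots,x^N)$. A \emph{strategy} is a progressively measurable process with values in $[-\theta,\theta]$; it is the net velocity $\dot\xi^+-\dot\xi^-$ of a singular control. For a profile $\alpha=(\alpha^1,\dots,\alpha^N)$, Girsanov's theorem gives a law $P^\alpha$, equivalent to the Wiener measure, under which
\[
dX^i_t=\alpha^i_t\,dt+dW^i_t
\]
with independent Brownian motions $W^i$. All $P^\alpha$-martingales are continuous. With $\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$, player $i$ minimizes
\begin{equation}\tag{N-BD}
J^i(\alpha)=\E^\alpha\int_0^T\big(f(X^i_t,\mu^N_t)+\ell(\alpha^i_t)\big)\,dt .
\end{equation}

\begin{definition}
A profile $\alpha$ is an \emph{$\epsilon$-NE} if $J^i(\alpha)\le J^i(\beta,\alpha^{-i})+\epsilon$ for every $i$ and every strategy $\beta$. An \emph{exact NE} is a $0$-NE.
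\end{definition}

Strategies may be Markovian or path-dependent, and no symmetry or regularity is required of them.

\paragraph{MFG with bounded velocity}
Given a flow $\mu=(\mu_s)_{s\in[t,T]}$, consider
\begin{equation}\tag{Control-BD}
u(t,x|\mu)=\inf_{|\beta|\le\theta}\E\int_t^T\big(f(X_s,\mu_s)+\ell(\beta_s)\big)ds,\qquad dX_s=\beta_s\,ds+dW_s,\quad X_t=x .
\end{equation}
The flow \emph{solves (MFG-BD) from $(t,m)$}, where $m\in\mathcal P_2$, if the optimally controlled state with initial law $m$ has marginals $\mu_s$. By Proposition~\ref{mfg} there is exactly one solution.

Let $\bar\mu$ be the solution from $(0,\mu^N_0)$, with value function $u$. Let $\bar X^i$ be the optimal state against $\bar\mu$, started at $x^i$ and driven by $W^i$. The distance of a profile from the MFG is measured by
\[
\Delta(\alpha)=\Big(\frac1N\sum_i\E^\alpha\int_0^T|X^i_t-\bar X^i_t|^2dt\Big)^{1/2}+\frac1N\sum_i\big|J^i(\alpha)-u(0,x^i)\big| .
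\]

\paragraph{MFG with finite variation}
Here $X=X_{0-}+W+\xi^+-\xi^-$, with $X_{0-}\sim m$ and with $\xi^\pm$ adapted, c\`adl\`ag, nondecreasing and null at $0-$. The cost is $\E[\int_0^Tf(X_t,\mu_t)dt+\gamma_1\xi^+_T+\gamma_2\xi^-_T]$. A flow \emph{solves (MFG-FV) from $m$} if it is the flow of marginals of an optimal state with $\E\int_0^TX_t^2dt<\infty$.

\subsection{Main results}

\subsubsection{Technical assumptions}
There are constants $\kappa,L>0$ with the following properties.
\begin{itemize}
\item[(A1).] $f_0(x,y)=k(x)+\langle A(x),B(y)\rangle$, where $A,B$ are $L$-Lipschitz maps from $\R$ to a separable Hilbert space, and $\|A\|\le L$.
\item[(A2).] (Convexity) $f_0(\cdot,y)$ is $C^2$ and $\kappa\le\partial_{xx}f_0\le L$.
\item[(A3).] (Monotonicity) $\int(f(x,\mu)-f(x,\nu))(\mu-\nu)(dx)\ge0$ for $\mu,\nu\in\mathcal P_2$. That is, $\langle\mu(A)-\nu(A),\mu(B)-\nu(B)\rangle\ge0$.
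\end{itemize}
For instance, (A1) and (A3) hold for $f_0=k(x)+h(y)+\psi(x-y)$, if $h$ is Lipschitz and $\psi$ is the cosine transform of a finite positive measure with finite second moment. Our counterexamples use
\begin{equation}\tag{E}
f_0(x,y)=\tfrac12x^2+y,\qquad\gamma_1=\gamma_2=\gamma,
\end{equation}
which satisfies (A1)--(A3) with $A\equiv1$ and $B(y)=y$.

The letters $c,C$ denote positive constants that depend only on $T,\gamma_1,\gamma_2,\kappa,L$. A subscript indicates further dependence. They never depend on $N$ or $\theta$.

\begin{mainthm}
Assume \emph{(A1)--(A3)}.
\begin{itemize}
\item[a).] Let $0<a<1/12$ and $\theta\le N^a$. For all initial states, every exact NE of \emph{(N-BD)} satisfies $\Delta(\alpha)\le C_aN^{-1/2}$.
\item[b).] In game \emph{(E)}, for any $T$ and $\gamma$, there are $x_0$ and $N_0$ with the following property. If all players start at $x_0$, $N\ge N_0$ and $\theta\ge N^7$, then there is an exact NE with
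\[
J^i(\alpha)\le u(0,x_0)-c\quad\text{for all }i,\qquad \E^\alpha\int_0^TD^1(\mu^N_t,\bar\mu_t)\,dt\ge c .
\]
\item[c).] If $\theta^2\le(\log N)/(8T)$ and $\epsilon\le1$, every $\epsilon$-NE satisfies $\Delta(\alpha)\le C(\sqrt\epsilon+N^{-1/4})$. Conversely, in game \emph{(E)} started at $x_0$, if $N\ge N_0$ and $\theta^2\ge C\log N$, there is an $e^{-c\theta^2}$-NE with $J^i(\alpha)\ge u(0,x_0)+\frac12$ for all $i$.
\end{itemize}
\end{mainthm}

\begin{corollary}
Assume \emph{(A1)--(A3)}, and let $\mu^\infty$ solve \emph{(MFG-FV)} from $m\in\mathcal P_2$. Suppose $D^1(\mu^N_0,m)\to0$, $\theta_N\to\infty$ and $\theta_N\le N^a$ with $a<1/12$. Then along any sequence of exact NEs, $\E\int_0^T|\mu^N_t(\psi)-\mu^\infty_t(\psi)|^2dt\to0$ for every Lipschitz $\psi$.
\end{corollary}

\begin{remark}
For exact NEs, the range $N^{1/12}\le\theta<N^7$ is not covered. The equilibria in b) are path-dependent, and we do not know whether Markovian ones can fail to converge.
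\end{remark}

\section{Derivation of the Main Theorem}

We first collect estimates for the control problem and the MFG. We then prepare the backward induction, analyze game (E) near its free boundary, and assemble the proof.

\subsection{The control problem}

Let $\mathcal M_t$ be the set of flows in $\mathcal P_2$ on $[t,T]$ with $D^1(\mu_s,\mu_{s'})\le\theta|s-s'|+|s-s'|^{1/2}$. It contains the marginals of every controlled state with initial law in $\mathcal P_2$. For $\mu\in\mathcal M_t$, standard parabolic theory and verification (see \cite[Ch.~VI]{FR}) show that $u=u(\cdot,\cdot|\mu)$ is a classical solution, of quadratic growth, of
\[
\partial_su+\tfrac12u_{xx}+H(u_x)+f(x,\mu_s)=0,\qquad u(T,\cdot)=0,\qquad H(p)=\min_{|b|\le\theta}\big(\ell(b)+bp\big).
\]
The optimal feedback is $\varphi=\theta1_{\{u_x<-\gamma_1\}}-\theta1_{\{u_x>\gamma_2\}}$. The equation $d\bar X=\varphi(s,\bar X)ds+dW$ has a unique strong solution \cite{Z}. Define the \emph{regret rate}
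\[
r(s,x,b)=\ell(b)+bu_x(s,x)-H(u_x(s,x)).
\]
This is a convex function of $b$, with slopes $u_x+\gamma_1$ and $u_x-\gamma_2$, whose minimum $0$ on $[-\theta,\theta]$ is attained at $\varphi$. Hence
\begin{equation}\label{regret}
r(s,x,b)\ge|b-\varphi(s,x)|\,\dist\big(u_x(s,x),\{-\gamma_1,\gamma_2\}\big).
\end{equation}
By It\^o's formula, a control $\beta$ started at $(t,x)$ costs $u(t,x)+\E\int_t^Tr(s,X_s,\beta_s)ds$. This holds in any filtration in which $W$ is a Brownian motion.

\begin{proposition}\label{control}
Let $\mu,\mu'\in\mathcal M_t$ and $h_0=1/(36\theta^2)$.
\begin{itemize}
\item[(i)] $|u(s,x|\mu)-u(s,x|\mu')|\le L\int_s^T\|\mu_{s'}(B)-\mu'_{s'}(B)\|ds'$.
\item[(ii)] If $X_t=\bar X_t$, then $\E\int_t^Tr(s,X_s,\beta_s)ds\ge\frac\kappa2\E\int_t^T|X_s-\bar X_s|^2ds$.
\item[(iii)] $u$ is convex in $x$, and $u_{xx}(s,x)\ge\kappa h_0/4$ for $s\le T-h_0$.
\item[(iv)] $\bar X_s$ is $1$-Lipschitz in its initial point. For a deterministic initial point, its variance is at most $T$.
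\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from $\|A\|\le L$. For (ii), mix $\beta$ with the optimal control, with weights $\lambda$ and $1-\lambda$. The mixture costs at least $u(t,x)$. By (A2) it costs at most
\[
u(t,x)+\lambda\,\E\int r-\tfrac\kappa2\lambda(1-\lambda)\,\E\int|X-\bar X|^2 .
\]
Divide the resulting inequality by $\lambda$ and let $\lambda\to0$.

For (iii), let $X^\pm$ be optimal from $(s,x\pm h)$ with the same noise. Their midpoint is admissible from $(s,x)$, so
\begin{equation}\label{second}
u(s,x+h)+u(s,x-h)-2u(s,x)\ge\frac\kappa4\,\E\int_s^T|X^+_{s'}-X^-_{s'}|^2ds' .
\end{equation}
This proves convexity. Fix $s'\in[s,s+h_0]$ and solve $\partial_tw+\frac12w_{xx}+\varphi w_x=0$ on $[s,s']$ with $w(s',x)=x$. The heat semigroup satisfies $\|\partial_xP_t\psi\|_\infty\le t^{-1/2}\|\psi\|_\infty$. Thus Duhamel's formula reads $w_x=1+\mathcal Kw_x$, where $\mathcal K$ has norm at most $2\theta\sqrt{h_0}=1/3$ on $L^\infty$. So a solution exists, with $w_x\ge1/2$. By the It\^o--Krylov formula, $\E[X^+_{s'}-X^-_{s'}]=w(s,x+h)-w(s,x-h)\ge h$. Insert this in \eqref{second}.

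For (iv), convexity makes $\varphi$ nonincreasing in $x$. Hence the distance between two solutions with the same noise is nonincreasing. For two independent copies with the same initial point, It\^o's formula gives $\E|\bar X_s-\bar X'_s|^2\le2T$.
\end{proof}

\subsection{Game (MFG-BD)}

\begin{proposition}\label{mfg}
\emph{(MFG-BD)} has a unique solution from each $(t,m)$. The solutions $\mu,\mu'$ from $(t,m)$ and $(t,m')$ satisfy
\[
\int_t^TD^1(\mu_s,\mu'_s)^2ds\le C\,D^1(m,m')^2 .
\]
\end{proposition}

\begin{proof}
Let $X,\tilde X$ be optimal against arbitrary $\mu,\mu'\in\mathcal M_t$, with the same noise and the same initial state of law $m$. Apply Proposition~\ref{control}(ii) to both problems and add:
\begin{equation}\label{two}
\kappa\,\E\int_t^T|X_s-\tilde X_s|^2ds\le\E\int_t^T\langle A(\tilde X_s)-A(X_s),\mu_s(B)-\mu'_s(B)\rangle ds .
\end{equation}
So the best response map is continuous in $L^2(ds;D^1)$, and by equicontinuity also in the uniform topology. It maps into itself the convex compact set of flows in $\mathcal M_t$ that start at $m$ and have second moments below a suitable bound. Schauder's theorem gives a solution.

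Now let $\mu,\mu'$ be solutions from $m,m'$. Let $X'$ be optimal against $\mu'$, with initial law $m'$ optimally coupled to $m$. Then $\E|\tilde X_s-X'_s|\le D^1(m,m')$. If $\tilde X$ is replaced by $X'$, the right side of \eqref{two} is nonpositive by (A3). Hence
\[
\kappa\,\E\int_t^T|X_s-\tilde X_s|^2ds\le L^2D^1(m,m')\int_t^TD^1(\mu_s,\mu'_s)ds .
\]
Since $D^1(\mu_s,\mu'_s)\le\E|X_s-\tilde X_s|+D^1(m,m')$, the estimate follows, and with it uniqueness.
\end{proof}

\subsection{Game (N-BD) after an arbitrary history}

Fix a profile $\alpha$. Write $\E_t$ and $P_t$ for conditioning on $\cF_t$ under $P^\alpha$. Let $\bar\mu^t$ solve (MFG-BD) from $(t,\mu^N_t)$, with associated $u^t,\varphi^t,r^t$. This is the forecast made at time $t$, and it is $\cF_t$-measurable by Proposition~\ref{mfg}. Set $e^t_s=\mu^N_s(B)-\bar\mu^t_s(B)$ and
\[
\Xi_t=\Big(\int_t^T\|e^t_s\|^2ds\Big)^{1/2},\qquad R^i_t=\int_t^Tr^t(s,X^i_s,\alpha^i_s)ds,\qquad K^i_t=\int_t^T|\alpha^i_s-\varphi^t(s,X^i_s)|^2ds .
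\]
These are the forecast error, the regret, and the disagreement with the MFG feedback. Put $\chi_t=(\E_t\Xi_t^2)^{1/2}$ and $\bar R_t=\frac1N\sum_i\E_tR^i_t$. The conditional cost of player $i$ on $[t,T]$ is
\begin{equation}\label{cost}
Y^i_t=u^t(t,X^i_t)+\E_tR^i_t+\E_t\int_t^T\langle A(X^i_s),e^t_s\rangle ds .
\end{equation}
Together with Proposition~\ref{control}(ii), this gives
\begin{equation}\label{Delta}
\Delta(\alpha)\le C\big(\bar R_0^{1/2}+\bar R_0+\chi_0\big).
\end{equation}
Comparing both measures with $\mu^N_t$, we also have, under \emph{every} profile $\beta$,
\begin{equation}\label{crude}
\big(\E^\beta_tD^1(\mu^N_s,\bar\mu^t_s)^2\big)^{1/2}\le\omega(s-t),\qquad\omega(h)=2\theta h+2\sqrt h .
\end{equation}

If $\alpha$ is an exact NE, no deviation starting at time $t$ can lower $Y^i_t$ on an event of positive probability. Otherwise, deviating on that event alone would lower $J^i$.

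\begin{proposition}\label{deviation}
Let $\alpha$ be an $\epsilon$-NE, and suppose $\epsilon=0$ or $t=0$. For $\lambda>0$, put $\pi=\max_iP_t(K^i_t>\lambda)$ and $\epsilon'=\epsilon+\theta(e^\lambda\pi)^{1/4}$. Then almost surely
\[
\bar R_t+\chi_t^2\le C\big(e^\lambda/N+\epsilon'\big),\qquad\max_i\E_tR^i_t\le C\big(e^{\lambda/2}\chi_t+\epsilon'\big).
\]
\end{proposition}

\begin{proof}
We drop the superscript $t$. Let $Q^i$ be the law when player $i$ switches at time $t$ to $\varphi(s,X^i_s)$. Its density process $\Lambda^i$ with respect to $P^\alpha$ is the stochastic exponential of $\int_t^\cdot(\varphi(s,X^i_s)-\alpha^i_s)dW^i_s$. This deviation has zero regret, so by \eqref{cost},
\begin{equation}\label{nash}
\E_tR^i_t+\E_t\int_t^T\langle A(X^i_s),e_s\rangle ds\le\E_t\int_t^T\langle\Lambda^i_sA(X^i_s),e_s\rangle ds+\epsilon .
\end{equation}

\emph{Step 1: truncation.} Let $\tau_i$ be the first time the integral defining $K^i_t$ exceeds $\lambda$, capped at $T$. Then $\E_t(\Lambda^i_{\tau_i})^2\le e^\lambda$, and hence $\E_t[\Lambda^i_{\tau_i}1_{\{\tau_i<T\}}]\le(e^\lambda\pi)^{1/2}$. Define
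\[
M^i_s=\E\big[\Lambda^i_sA(X^i_s)\,\big|\,\cF_{s\wedge\tau_i}\big].
\]
Then $\|M^i_s\|\le L\Lambda^i_{s\wedge\tau_i}$, and $M^i_s=\Lambda^i_sA(X^i_s)$ on $\{\tau_i\ge s\}$. Both $\Lambda^i$ and its stopped version are densities of strategy profiles. The Cauchy--Schwarz inequality under these two laws and \eqref{crude} give
\[
\E_t\big[(\Lambda^i_s+\Lambda^i_{s\wedge\tau_i})\|e_s\|1_{\{\tau_i<s\}}\big]\le C\theta(e^\lambda\pi)^{1/4}.
\]
Thus \eqref{nash} becomes
\begin{equation}\label{nash2}
\E_tR^i_t+\E_t\int_t^T\langle A(X^i_s),e_s\rangle ds\le\E_t\int_t^T\langle M^i_s,e_s\rangle ds+C\epsilon' .
\end{equation}
This implies the second assertion.

\emph{Step 2: orthogonality.} Under $Q^i$, the process $X^i$ is a strong solution driven by the Brownian motion $X^i-\int\varphi(s,X^i_s)ds$. So the $Q^i$-martingale with terminal value $A(X^i_s)$ is, after time $t$, a stochastic integral against this Brownian motion. Its product with $\Lambda^i$ is a $P^\alpha$-martingale. By the product rule, it is a stochastic integral against $W^i$ alone. Hence the variables $M^i_s-\E_tM^i_s$ are conditionally orthogonal. Moreover $\frac1N\sum_i\E_tM^i_s=\bar\mu_s(A)$, because $\bar\mu$ starts from $\mu^N_t$. Therefore
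\[
\E_t\Big\|\frac1N\sum_iM^i_s-\bar\mu_s(A)\Big\|^2\le\frac{L^2e^\lambda}N .
\]

\emph{Step 3: monotonicity.} Average \eqref{nash2} over $i$ and subtract $\E_t\int\langle\bar\mu_s(A),e_s\rangle ds$ from both sides. By (A3) and Step 2,
\[
\bar R_t\le Ce^{\lambda/2}N^{-1/2}\chi_t+C\epsilon' .
\]
Let $\bar X^i$ follow $\varphi$ from $(t,X^i_t)$ with noise $W^i$. These processes are conditionally independent, and the average of their conditional laws is $\bar\mu$. Since
\[
\|e_s\|\le\frac LN\sum_i|X^i_s-\bar X^i_s|+\Big\|\frac1N\sum_iB(\bar X^i_s)-\bar\mu_s(B)\Big\|,
\]
Proposition~\ref{control}(ii) and (iv) give $\chi_t^2\le C(\bar R_t+1/N)$. These two bounds yield the first assertion.
\end{proof}

The induction will control the deterministic quantity
\[
\delta(t)=\operatorname{ess\,sup}\,\max\big\{\chi_t,\ \E_tR^1_t,\dots,\E_tR^N_t\big\},\qquad\delta(T)=0 .
\]
We use two known facts.
\begin{itemize}
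\item \emph{Garsia's lemma} \cite[Ch.~VI]{DM}. Let $U$ be continuous, adapted and nondecreasing, with $U_t=0$. If $Y\ge0$ is integrable and $\E_s[U_T-U_s]\le\E_sY$ for all $s\in[t,T]$, then $\E_tU_T^n\le n^n\E_tY^n$ for $n\ge1$.
\item \emph{Density bound} \cite[Theorems 2.1 and 2.2]{BK}. A one-dimensional Brownian motion with an adapted drift bounded by $\theta$ has, after time $h$, a density bounded by $(2\pi h)^{-1/2}+\theta$.
\end{itemize}

\begin{lemma}\label{hidden}
Suppose $\delta(s)\le\delta$ for all $s\in[t,T]$, where $\delta>0$. Then $P_t(K^i_t>1)\le C_n(\theta^6\delta)^{n/2}$ for every $i$ and every $n\ge2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the forecast error.} Fix $s\ge t$. In the definition of $\Xi_t$, replace $\mu^N$ on $[s,T]$ by $\bar\mu^s$. This produces an $\cF_s$-measurable variable within $\Xi_s$ of $\Xi_t$. Hence the conditional variance of $\Xi_t$ given $\cF_s$ is at most $\delta^2$. Apply Garsia's lemma to the quadratic variation of the martingale $\E_s\Xi_t$, and then the Burkholder--Davis--Gundy inequality. Since also $\E_t\Xi_t\le\delta$, we get $\E_t\Xi_t^n\le C_n\delta^n$.

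\emph{Step 2: the regret.} Define the forecast revision
\begin{equation}\label{revision}
d_{t,s}=\Big(\int_s^T\|\bar\mu^s_{s'}(B)-\bar\mu^t_{s'}(B)\|^2ds'\Big)^{1/2}.
\end{equation}
It is $\cF_s$-measurable and at most $\Xi_s+\Xi_t$. So $d_{t,s}\le\delta+\E_s\Xi_t$. Expected regret is a cost minus a value. Each of these changes by at most $Cd_{t,s}$ when $\bar\mu^s$ is replaced by $\bar\mu^t$. Thus
\[
\E_s\int_s^Tr^t(s',X^i_{s'},\alpha^i_{s'})ds'\le\E_sR^i_s+Cd_{t,s}\le C\,\E_s[\delta+\Xi_t].
\]
Garsia's lemma and Step 1 give $\E_t(R^i_t)^n\le C_n\delta^n$.

\emph{Step 3: near-indifference.} For $\eta>0$, let $O$ be the measure of the set of times $s\in[t,T-h_0]$ at which $u^t_x(s,X^i_s)$ is within $\eta$ of $\{-\gamma_1,\gamma_2\}$. By Proposition~\ref{control}(iii), the corresponding set of states has length at most $C\theta^2\eta$ at each time. By the density bound, the part of $O$ after any time $s$ has $\cF_s$-conditional expectation at most $C\theta^3\eta$. Hence $\E_tO^n\le C_n(\theta^3\eta)^n$.

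By \eqref{regret}, and since $4\theta^2h_0=1/9$,
\[
K^i_t\le\tfrac19+4\theta^2O+2\theta R^i_t/\eta .
\]
For $\eta=\sqrt\delta/\theta^2$, the last two terms have conditional $L^n$ norm at most $C_n\theta^3\sqrt\delta$. Markov's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{step}
If $\alpha$ is an exact NE and $t<s$, then $\delta(t)\le C\delta(s)+C\omega(s-t)$.
\end{lemma}

\begin{proof}
Write $\omega=\omega(s-t)$. The restriction of $\bar\mu^t$ to $[s,T]$ solves (MFG-BD) from $(s,\bar\mu^t_s)$. Proposition~\ref{mfg} and \eqref{crude} therefore give $\E^\beta_td_{t,s}^2\le C\omega^2$ under every profile $\beta$. Splitting $\Xi_t$ at time $s$, we obtain $\chi_t\le\delta(s)+C\omega$.

By \eqref{cost} and Proposition~\ref{control}(i),
\[
Y^i_s\le u^t(s,X^i_s)+Cd_{t,s}+C\delta(s).
\]
This holds almost surely under every profile, since all the laws are equivalent. Let player $i$ use $\varphi^t$ on $[t,s)$ and return to $\alpha^i$ afterwards. Her conditional cost at time $s$ is still the random variable $Y^i_s$. By It\^o's formula for $u^t$, her conditional cost at time $t$ is at most $u^t(t,X^i_t)+C\omega+C\delta(s)$. This bounds $Y^i_t$, and then \eqref{cost} bounds $\E_tR^i_t$.
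\end{proof}

\subsection{Game (E) near the free boundary}

Let $v$ be the value function of (Control-BD) for the running cost $x^2/2$, with feedback $\varphi$ and regret rate $r$. Put
\[
p=v_x,\qquad q=v_{xx},\qquad g=\gamma-p .
\]
Here $H(p)=-\theta(|p|-\gamma)^+$. The function $p$ is odd in $x$. It lies in $W^{1,2}_{n,\mathrm{loc}}$ for all $n<\infty$, is smooth where $|p|<\gamma$, and solves
\begin{equation}\label{peq}
p_t+\tfrac12p_{xx}+\varphi p_x+x=0,\qquad p(T,\cdot)=0 .
\end{equation}
So $p(t,x)=\E\int_t^T\bar X_sds$, and Proposition~\ref{control} gives $0<q\le T-t$ for $t<T$. If all players start at $x_0$, the MFG feedback is $\varphi$ and
\begin{equation}\label{uE}
u(0,x_0)=v(0,x_0)+p(0,x_0).
\end{equation}

Shift every state by $1/N$. Up to an additive constant of order $1/N$, the running cost of player $i$ becomes
\[
F^i=\tfrac12(X^i)^2+\gamma|\alpha^i|+\frac1N\sum_{j\ne i}X^j .
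\]
We work in these coordinates, so that the initial point is $\hat x_0=x_0+1/N$. A subscript $j$ on $v,p,q,g,\varphi$ means evaluation at the $j$th state. Let $V^i=v_i+\frac1N\sum_{j\ne i}p_j$. Then $V^i_0=u(0,x_0)+O(1/N)$ uniformly in $\theta$, and under any profile $\beta$,
\begin{equation}\label{ito}
dV^i+F^idt=\Big[r(t,X^i,\beta^i)+\frac1N\sum_{j\ne i}q_j(\beta^j-\varphi_j)\Big]dt+d(\text{martingale}).
\end{equation}
In particular, it is an exact NE for everyone to use $\varphi$. We shall construct another.

Where $0<g<\gamma$, a unit downward push has net cost $g$ for the player who makes it, and saves each other player $q/N$. The next lemma shows that $g$ is much smaller than $q$ near the free boundary.

\begin{lemma}\label{boundary}
There are constants $g_*\in(0,\min(\gamma,T))$ and $\theta_0$ such that, if $\theta\ge\theta_0$, $t\le T/2$ and $0\le g(t,x)\le g_*$, then
\[
0<x\le C,\qquad c\,(g+\theta^{-2})\le q^2\le C\,(g+\theta^{-2}),\qquad g\le q/8 .
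\]
Moreover, there is $x_0$ with $g(0,x_0)\to g_*/4$ as $\theta\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that almost everywhere
\begin{equation}\label{pt}
p_t^2\le q\,(x^2+T)/(T-t).
\end{equation}
First replace $H$ by an even mollification. The solution is then smooth, even and convex in $x$. Both $q$ and $-p_t$ solve linear equations with the operator $\partial_t+\frac12\partial_{xx}+H'(p)\partial_x+H''(p)q$. Their source terms are $1$ and $0$, and their terminal values are $0$ and $x$. Let $X$ have drift $H'(p)$, and let $I_s=\exp\int_t^sH''(p)q$ along $X$. The process $I$ is nonincreasing and at most $1$. By the Feynman--Kac formula,
\[
q=\E\int_t^TI_sds\ge(T-t)\E I_T,\qquad-p_t=\E[I_TX_T].
\]
The drift points to the origin, so $\E X_T^2\le x^2+T$. The Cauchy--Schwarz inequality gives \eqref{pt}. As the mollification is removed, the functions $p$ stay bounded in $W^{1,2}_{n,\mathrm{loc}}$. So $q$ converges locally uniformly and $p_t$ weakly, and \eqref{pt} persists.

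\emph{Step 2.} By continuity, it suffices to treat almost every $t\le T/2$. Let $x_*$ be the root of $p(t,\cdot)=\gamma$, which exists by Proposition~\ref{control}(iii). Since $q\le T$, we have $x_*\ge\gamma/T$. For $x>0$, \eqref{peq} reads
\begin{equation}\label{ode}
\tfrac12q_x=\theta q1_{\{x>x_*\}}-(x+p_t).
\end{equation}
Integrate over $[0,x_*]$, using \eqref{pt} and $\int_0^{x_*}q=\gamma$. This gives $x_*^2\le C(1+x_*)^{3/2}$, so $x_*\le C$.

For $x_*\le x<x'$, \eqref{ode} gives
\[
q(x)=e^{-2\theta(x'-x)}q(x')+2\int_x^{x'}e^{-2\theta(y-x)}\big(y+p_t(t,y)\big)dy .
\]
With $x'=x_*+2$, this shows $q\le C/\theta$ on $[x_*,x_*+1]$. By \eqref{pt}, $y+p_t\ge\gamma/(2T)$ on that interval for large $\theta$. Taking now $x'=x_*+1$, we get $q(x_*)\ge c/\theta$.

\emph{Step 3.} Let $x=x_*-d\in[0,x_*]$. By \eqref{ode}, $q(x)\le C(\theta^{-1}+d)$. So if $d\le d_0$, with $d_0$ small and $\theta$ large, \eqref{pt} gives $c\le x+p_t\le C$. Integrating \eqref{ode} twice, we find that $q$ is comparable to $\theta^{-1}+d$, and $g$ to $d/\theta+d^2$. Hence $q^2$ is comparable to $g+\theta^{-2}$. For $d\ge d_0$ we have $g\ge cd_0^2$. Choose $g_*$ below this value, and so small that $g/q\le C\sqrt g\le1/8$.

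Finally, $v\ge0$ is nonincreasing in $\theta$ and $0\le q\le T$. So $p(0,\cdot)$ converges locally uniformly as $\theta\to\infty$. The limit is continuous, vanishes at $0$, and is at least $\gamma$ at $x=C$. This gives $x_0$.
\end{proof}

For the rest of this subsection, $N$ and $\theta$ are large. Put $t_1=g(0,\hat x_0)/2\in[g_*/16,g_*/4]$. For $t<t_1$ and $x\in\R^N$, define
\[
s=t_1-t,\qquad Q=(s+\theta^{-2})^{1/2},\qquad y_j=\frac{g_j}s-2,\qquad\nu=2\log(2N),\qquad S=\frac1\nu\log\sum_j2\cosh(\nu y_j).
\]
The players will cooperate on the set $\cO$, with stakes of size $\rho$, where
\[
\cO=\{(t,x):0\le t<t_1,\ S<1\},\qquad\rho=\rho_0\,\frac{s^2}Q\,(1-S)^2 .
\]
Since $S\ge\max_j|y_j|$, on $\cO$ we have $s<g_j<3s$. Hence $\varphi_j=0$ and $cQ\le q_j\le CQ$ there. The sets $\cO_k=\{(t,x)\in\cO:\rho\ge1/k\}$ are compact. Write $\partial_j=\partial/\partial x_j$ and $\cL=\partial_t+\frac12\sum_j\partial_j^2$.

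\begin{lemma}\label{stake}
For a small enough constant $\rho_0>0$, the following hold on $\cO$:
\[
\sum_j\frac{|\partial_j\rho|}{g_j}\le\frac18,\qquad\cL\rho\ge-C\nu Q,\qquad\rho\ge\frac{c\,s^2}{QN^2\nu^2}\ \text{ wherever }\cL\rho\le0 .
\]
\end{lemma}

\begin{proof}
Let $S_j,S_{jj}$ be the derivatives of $S$ in $y_j$. Then $\sum|S_j|\le1$, $S_{jj}\ge0$ and $\sum S_{jj}\le\nu$. Since $\partial_jy_j=-q_j/s$, we have $\sum_j|\partial_j\rho|/g_j\le C\rho_0$. This fixes $\rho_0$.

By \eqref{peq}, $\cL y_j=x_j/s+g_j/s^2$, which is at most $C/s$ in absolute value. Also $|\partial_t(s^2/Q)|\le2s/Q$ and $s\le Q^2$. The chain rule gives
\[
\cL\rho\ge Q\Big(c\sum_jS_j^2-C\nu(1-S)\Big),
\]
and the second claim follows. The function $S$ is convex in $y$ and equals $1/2$ at $y=0$. So if $S\ge3/4$, then $\sum|S_j|\ge\sum y_jS_j\ge1/4$, and hence $\sum S_j^2\ge1/(16N)$. Thus $\cL\rho\le0$ forces $1-S\ge c/(N\nu)$.
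\end{proof}

The vector of gains promised to the players will be $\rho\zeta$, with $\zeta$ kept in a bounded set. Let $\one=(1,\dots,1)$, let $\mathbf e_j$ be the coordinate vectors, and put $r_0=1/(8N)$. Define
\[
\mathcal W=\{\lambda\zeta:0\le\lambda\le1,\ |\zeta-\one|\le r_0\},\qquad\mathcal C=\{\zeta=\one+r_0n:|n|=1,\ n\cdot\zeta\ge0\}.
\]
Then $\mathcal W\subset[0,2]^N$. On each ray from the origin that meets $\mathcal W\setminus\{0\}$, the last point of $\mathcal W$ lies in the cap $\mathcal C$. A unit downward push by player $j$ delivers the vector of gains
\[
\Phi_j=\frac{q_j}N\one-b_j\mathbf e_j,\qquad b_j=g_j+\frac{q_j}N .
\]

\begin{lemma}\label{choice}
Let $N\ge8$, $(t,x)\in\cO$ and $\zeta=\one+r_0n\in\mathcal C$. There is an index $j$ with
\[
G_j:=\frac{n\cdot(\Phi_j-\zeta\,\partial_j\rho)}{b_j}\ge\frac1{4N}\qquad\text{and}\qquad1-n_j^2\ge\frac1{16N}.
\]
\end{lemma}

\begin{proof}
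Put $\sigma=n\cdot\zeta=n\cdot\one+r_0\ge0$, $w_j=q_j/(Nb_j)$ and $h_j=\partial_j\rho/b_j$. Then
\[
G_j=w_j(\sigma-r_0)-n_j-\sigma h_j .
\]
Since $g_j\le q_j/8$, we have $4/N\le w_j\le1$. By Lemma~\ref{stake}, $\sum|h_j|\le1/8$.

Suppose that $G_j<1/(4N)$ for all $j$. If $\sigma\ge1/8$, then $\sum G_j\ge3(\sigma-r_0)-\sigma/8>1/4$. So $\sigma<1/8$. Then $n_j^-\le\frac1{4N}+r_0+|h_j|/8$, which gives $\sum n_j^-\le25/64$. We reach the contradiction
\[
1\le\sum|n_j|=n\cdot\one+2\sum n_j^-\le58/64 .
\]

So some $j$ satisfies the first inequality. If it violates the second, then $\sum_{i\ne j}|n_i|\le1/4$ and $|n_j|\ge3/4$. As $\sigma\ge0$, this forces $n_j>0$ and $\sigma-r_0\ge1/2$. Hence $\sum_{i\ne j}G_i\ge3(\sigma-r_0)-\frac14-\frac\sigma8\ge1$. Some $i\ne j$ then has $G_i\ge1/N$. It also has $n_i^2<1/(16N)$, so it satisfies both inequalities.
\end{proof}

\subsection{Proof of the Main Theorem}

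\paragraph{Proof of Main Theorem a)}
By Proposition~\ref{deviation} with $\lambda=1$, there is a constant $C_0$ such that
\begin{equation}\label{close}
\theta\Big(e\max_iP_t(K^i_t>1)\Big)^{1/4}\le\frac1N\ \text{ a.s.}\qquad\Longrightarrow\qquad\delta(t)\le\delta_0:=C_0N^{-1/2}.
\end{equation}
Choose $h>0$ with $\omega(h)\le\delta_0$. Suppose that $\delta\le\delta_0$ on $[s,T]$, which is true for $s=T$. By Lemma~\ref{step}, $\delta\le C\delta_0$ on $[(s-h)^+,T]$. For $t$ in this interval, Lemma~\ref{hidden} gives
\[
P_t(K^i_t>1)\le C_nN^{(6a-1/2)n/2}.
\]
Since $6a<1/2$, we can choose $n$ and $N_a$, depending only on $a$ and the data, so that the premise of \eqref{close} holds for $N\ge N_a$. Thus $\delta\le\delta_0$ on $[(s-h)^+,T]$.

After finitely many steps, the premise of \eqref{close} holds at $t=0$. Proposition~\ref{deviation} then gives $\bar R_0+\chi_0^2\le C/N$, and \eqref{Delta} gives the claim. For $N<N_a$, the velocity is at most $N_a^a$. In that case apply Proposition~\ref{deviation} with $\lambda=4\theta^2T$, for which $\pi=0$. \hfill$\square$

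\paragraph{Proof of Main Theorem b)}
Let $\tau\le t_1$ be the exit time of $(t,X_t)$ from $\cO$. From time $\tau$ on, everyone uses $\varphi$. Before $\tau$, play is governed by an adapted process $\zeta$, with $\zeta_0=\one$, which switches between the following modes.

\emph{Step 1: the modes.} In the \emph{idle mode}, nobody pushes and
\[
\rho\,d\zeta=-\zeta\,\cL\rho\,dt .
\]
In \emph{mode $j$}, we set $\alpha^j=-\theta$ and $\alpha^i=0$ for $i\ne j$. We let
\[
\rho\,d\zeta=-\Big[\theta(\Phi_j-\zeta\partial_j\rho)+\zeta\cL\rho+\frac{\partial_j\rho}\rho z\Big]dt+z\,(dX^j+\theta\,dt),
\]
where
\[
n=\frac{\zeta-\one}{|\zeta-\one|},\qquad z=-2g_j\,\frac{\mathbf e_j-n_jn}{1-n_j^2}.
\]
Note that $z_j=-2g_j$, $z\cdot n=0$ and $|z|^2=4g_j^2/(1-n_j^2)$. Because $z\cdot n=0$, It\^o's formula gives $\rho\,d|\zeta-\one|=\Psi_j\,dt$ in mode $j$, with
\[
\Psi_j=-\theta\,n\cdot(\Phi_j-\zeta\partial_j\rho)-(n\cdot\zeta)\cL\rho+\frac{|z|^2}{2\rho|\zeta-\one|}.
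\]
Let $\Sigma=\{(t,x,\zeta):(t,x)\in\cO,\ \cL\rho\le0,\ \zeta\in\mathcal C\}$. At a point of $\Sigma$, let $j$ be the least index given by Lemma~\ref{choice}. We have $b_j\ge cQ/N$, $0\le n\cdot\zeta\le2\sqrt N$ and $|z|^2\le CNs^2$. With Lemma~\ref{stake}, this yields
\begin{equation}\label{inward}
\Psi_j\le Q\big(-c\,\theta N^{-2}+C\nu\sqrt N+CN^4\nu^2\big)\le-Q ,
\end{equation}
provided $\theta\ge N^7$ and $N$ is large.

\emph{Step 2: switching.} By compactness and \eqref{inward}, there are decreasing radii $\varrho_k>0$ with the following property. Take a point of $\Sigma$ with $(t,x)\in\cO_k$, and its index $j$. Within distance $\varrho_k$ of this point, and at nonnegative times,
\[
(t,x)\in\cO_{k+1},\qquad|\zeta-\one|\ge r_0/2,\qquad1-n_j^2\ge1/(32N),\qquad\Psi_j<0 .
\]
Run the idle mode until $(t,X,\zeta)$ is in $\Sigma$. Take the least $k$ with $(t,X_t)\in\cO_k$ and the index $j$ of the current point. Run mode $j$ until $(t,X,\zeta)$ has moved a distance $\varrho_k$. Then return to the idle mode and repeat. Each equation is driven by $X$ and has smooth coefficients where it is used. So $\zeta$ and $\alpha$ are adapted functionals of $X$, defined almost surely under every profile.

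The process $\zeta$ stays in $\mathcal W$. Indeed, mode $j$ starts on the sphere $|\zeta-\one|=r_0$ and decreases $|\zeta-\one|$. In the idle mode $\zeta$ moves along a ray. If it is on $\mathcal C$ and the state is not in $\Sigma$, then $\cL\rho>0$ and $\zeta$ moves toward the origin.

The switching times do not accumulate before $\tau$. As long as $(t,X_t)$ stays in a given $\cO_k$, the triple $(t,X,\zeta)$ is an It\^o process with bounded coefficients, and each completed spell of pushing moves it by at least $\varrho_k$. So only finitely many spells occur.

Set $\Gamma=\rho\zeta$ before $\tau$, and $\Gamma=0$ from $\tau$ on. Since $\rho(t,X_t)\to0$ as $t\uparrow\tau$, the process $\Gamma$ is bounded and continuous.

\emph{Step 3: verification.} By the product rule, before $\tau$,
\[
d\Gamma^i=\Big[\gamma|\alpha^i|+\alpha^ip_i+\frac1N\sum_{l\ne i}q_l\alpha^l\Big]dt+\sum_lZ^{il}(dX^l-\alpha^ldt).
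\]
Indeed, the drift vector is $0$ in the idle mode and $-\theta\Phi_j$ in mode $j$. The diagonal coefficients are $Z^{ii}=\zeta^i\partial_i\rho$ if player $i$ is not pushing, and $Z^{ii}=\zeta^i\partial_i\rho-2g_i$ if she is. By Lemma~\ref{stake}, $|\zeta^i\partial_i\rho|\le g_i$. Also $p_i=\gamma-g_i\ge0$. So $|p_i-Z^{ii}|\le\gamma$ in the first case, and $p_i-Z^{ii}\ge\gamma$ in the second. In both cases, $\alpha^i$ minimizes
\[
\mathcal H_i(b)=\gamma|b|+b\,(p_i-Z^{ii})\qquad\text{over }|b|\le\theta .
\]

Let player $i$ use any strategy $\beta$. By \eqref{ito}, the process $V^i-\Gamma^i+\int_0^\cdot F^idt$ has drift $\mathcal H_i(\beta)-\mathcal H_i(\alpha^i)$ before $\tau$, and $r(t,X^i,\beta)$ after $\tau$. Both are nonnegative, and both vanish for $\beta=\alpha^i$. Before $\tau$, localize at the exit times of the sets $\cO_k$ and use that $\Gamma$ is bounded. We conclude that every $\beta$ costs at least $V^i_0-\Gamma^i_0$, with equality for $\alpha^i$. Thus $\alpha$ is an exact NE.

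At time $0$ we have $y=0$, so $\Gamma^i_0=\rho_0t_1^2/(4Q)\ge c$. Returning to the original coordinates, $J^i(\alpha)\le u(0,x_0)-c$ for large $N$. Each player's own cost $\E\int_0^T(\frac12(X^i)^2+\gamma|\alpha^i|)dt$ is at least $v(0,x_0)$. Averaging over $i$ and using \eqref{uE}, we find
\[
\E\int_0^T\!\!\int y\,\mu^N_t(dy)\,dt\le p(0,x_0)-c=\int_0^T\!\!\int y\,\bar\mu_t(dy)\,dt-c .
\]
This gives the lower bound on $D^1$. \hfill$\square$

\paragraph{Proof of Main Theorem c)}
For the first statement, apply Proposition~\ref{deviation} with $t=0$ and $\lambda=4\theta^2T$. Then $\pi=0$ and $e^\lambda\le\sqrt N$, and \eqref{Delta} gives the claim.

For the converse, we make each player waste one unit of cost, under a threat that is almost never carried out. We use the shifted coordinates. Put $M=\theta T^2/32$, which we may assume exceeds $2$, and
\[
\vartheta(t,x)=\sgn(x)\,(\gamma-|p(t,x)|)^+,\qquad U^i_t=1+\int_0^t\vartheta(s,X^i_s)\,dX^i_s,
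\]
with $\sgn0=1$. Let $\tau_i$ be the exit time of $U^i$ from $(0,M)$, capped at $T/2$. Let $\mathcal A$ be the event that $U^j_{\tau_j}>0$ for some $j$. Player $i$ uses $-\theta\sgn(X^i)$ before $\tau_i$ and $\varphi$ afterwards, except that on $\mathcal A$ everyone uses $+\theta$ on $[T/2,T]$.

\emph{Step 1: $\mathcal A$ is rare.} Before $\tau_i$, we have $dU^i=-\theta|\vartheta|dt+\vartheta\,dW^i$ with $|\vartheta|\le\gamma$. So
\[
\exp\Big(\frac\theta\gamma U^i_t+\frac{\theta^2}{2\gamma}\int_0^t|\vartheta|\,ds\Big)
\]
is a supermartingale up to $\tau_i$. Hence the events $\{U^i_{\tau_i}=M\}$ and $\{\int_0^{\tau_i}|\vartheta|\ge\gamma T/8\}$ have probability at most $Ce^{-c\theta^2}$.

Suppose neither occurs, and $U^i_{\tau_i}>0$. Then $\tau_i=T/2$. Since $|\vartheta|\ge\gamma/2$ for $|x|\le\gamma/(2T)$, the state spends time at least $T/4$ outside this interval before $\tau_i$. It\^o's formula for $\psi(x)=\sqrt{1+x^2}$ then gives $\int_0^{\tau_i}\psi'(X^i)dW^i\ge c\theta-C$. This also has probability at most $Ce^{-c\theta^2}$. Altogether, $P^\alpha(\mathcal A)\le CNe^{-c\theta^2}$.

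\emph{Step 2: deviations.} We have $p+\vartheta=\sgn(x)\max(\gamma,|p|)$, and so $H(p+\vartheta)=H(p)$. Therefore $r(t,x,b)\ge-\vartheta b$, with equality at $b=-\theta\sgn x$. If player $i$ uses any strategy $\beta$, it follows that
\[
\E\int_0^{\tau_i}r(t,X^i,\beta)\,dt\ge1-\E U^i_{\tau_i},
\]
with equality for $\beta=\alpha^i$. The sum over $j\ne i$ in \eqref{ito} contributes $\E[1_{\mathcal A}\Pi]$ to her cost, where
\[
\Pi=\frac1N\sum_{j\ne i}\Big(\frac T2X^j_{T/2}+\frac{\theta T^2}8-p\big(\tfrac T2,X^j_{T/2}\big)\Big)\ge2M-\frac T{2N}\sum_{j\ne i}|X^j_{T/2}| .
\]
Up to time $T/2$, the drift of each $X^j$ with $j\ne i$ points to the origin. So $X^j_{T/2}$ has Gaussian tails, uniformly in $\theta$. Since $U^i_{\tau_i}\le M1_{\mathcal A}$, every $\beta$ costs at least
\[
V^i_0+1-\E(M-\Pi)^+\ge V^i_0+1-Ce^{-c\theta^2}.
\]

Under $\alpha$, the variables $U^i_{\tau_i}$, $\Pi$ and the regret on $[T/2,T]$ have $L^2$ norms at most $C\theta^2$, and they contribute only on $\mathcal A$. So the cost of $\alpha^i$ is within $C\theta^2P^\alpha(\mathcal A)^{1/2}$ of $V^i_0+1$. If $\theta^2\ge C\log N$ with $C$ large, Step 1 shows that $\alpha$ is an $e^{-c\theta^2}$-NE, for a smaller $c$. For large $N$ it also gives $J^i(\alpha)\ge u(0,x_0)+\frac12$. \hfill$\square$

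\paragraph{Proof of the Corollary}
Let $\mu^\theta$ solve (MFG-BD) from $(0,m)$. By part a), Proposition~\ref{control}(iv) and Proposition~\ref{mfg}, it suffices to show that $\mu^\theta\to\mu^\infty$ in $L^2(dt;D^1)$.

Let $X$ be the optimal state for $\mu^\infty$, with control $\xi=\xi^+-\xi^-$, extended by zero to negative times. Let $\bar X^\theta$ be the optimal state for $\mu^\theta$, on the same space. Write $\|\cdot\|_2$ for the norm of $L^2(dt\otimes P)$. The velocity $(\xi_t-\xi_{t-h})/h$, truncated at $\pm\theta$, has a control cost no larger than that of $\xi$. If $h\to0$ slowly enough as $\theta\to\infty$, its state $X^\theta$ satisfies $\|X^\theta-X\|_2\to0$.

Compare $X^\theta$ with $\bar X^\theta$ against $\mu^\theta$, using Proposition~\ref{control}(ii). Compare $\bar X^\theta$ with $X$ against $\mu^\infty$, using the optimality of $X$. Adding the two inequalities and applying (A3), we get
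\[
\tfrac\kappa2\|X^\theta-\bar X^\theta\|_2^2\le o(1)+L^2\|X^\theta-X\|_2\,\|\bar X^\theta-X\|_2 .
\]
Hence $\|\bar X^\theta-X\|_2\to0$. \hfill$\square$

\end{document}
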